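\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gap}{\mathrm{gap}}

\title{Sharp Constants in the Regret of Noisy\\ Gaussian Process Bandit Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study noisy bandit optimization over the ball of radius $B$ in the reproducing kernel Hilbert space (RKHS) of a Mat\'ern-$\nu$ kernel on $[0,1]^d$, with length-scale $l$ and noise variance $\sigma^2$. Scarlett, Bogunovic, and Cevher proved that expected simple regret $\epsilon$ requires $\Omega\big(\frac{\sigma^2}{\epsilon^2}(\frac{B}{\epsilon})^{d/\nu}\big)$ samples. We sharpen this from an order of growth to an asymptotic equivalence.

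For every $\nu$ and $d$, we show that the normalized minimax sample complexity converges, and we give its limit explicitly up to a factor $O(d\log 2d)$ that does not depend on $\nu$. For $\nu=\frac12$ and $d=1$ we find the limit exactly: the sample complexity is $(1+o(1))\frac{B^2\sigma^2}{e\,l\,\epsilon^4}$. For every $\nu$, we also find the exact limit as $d\to\infty$ of the leading coefficient of both the simple and the cumulative regret.
\end{abstract}

\section{Introduction}

In non-Bayesian Gaussian process bandit optimization, a learner maximizes an unknown function of bounded RKHS norm from noisy evaluations \cite{Sri10}. For the Mat\'ern kernel, the lower bounds of Scarlett, Bogunovic, and Cevher \cite{Sca17} are now known to have the correct exponents. The remaining logarithmic gap was recently closed for $\nu<2$ \cite{Ma26}.

Orders of growth still leave the required number of samples quite uncertain. The simple regret decays as $T^{-\nu/(2\nu+d)}$, so a factor $c$ in the regret is a factor $c^{2+d/\nu}$ in the sample size. Even regret bounds that matched up to a universal constant would leave a gap exponential in $d$. In nonparametric estimation, leading constants have long been known \cite{Pin80,Kor93,Don94}. We know of no such result for the present problem, where the design is adaptive.

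This paper studies the leading constant. We show that for the simple regret it exists, and equals the value of a sequential testing problem. We bound this value for all Mat\'ern kernels, and compute it for the one-dimensional exponential kernel.

\subsection{Setup}\label{sec:setup}

Let $D=[0,1]^d$, and let $k$ be the Mat\'ern kernel with smoothness $\nu>0$, length-scale $l>0$, and $k(x,x)=1$. The unknown function belongs to $\Fc_k(B)=\{f:\|f\|_k\le B\}$, and $x^*$ is one of its maximizers on $D$. In round $t$, a possibly randomized algorithm selects $x_t\in D$ and observes $f(x_t)$ plus independent $N(0,\sigma^2)$ noise. It knows $k$, $B$, $\sigma$, and the horizon $T$. There are two criteria:
\begin{itemize}
\item \textbf{Simple regret:} The algorithm finally reports a point $x^{(T)}$, and $r^{(T)}=f(x^*)-f(x^{(T)})$. The minimax value of $\EE[r^{(T)}]$ over $\Fc_k(B)$ is denoted by $r_T^*$, and $T^*(\epsilon)=\min\{T:r_T^*\le\epsilon\}$.
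\item \textbf{Cumulative regret:} Here $R_T=\sum_{t\le T}(f(x^*)-f(x_t))$, and $R_T^*$ is the minimax value of $\EE[R_T]$.
\end{itemize}

We use the parameters
\[
s=\nu+\frac d2,\qquad \theta=\frac{\nu}{2\nu+d},\qquad \alpha=1-2\theta,\qquad
c_1=\frac{2^d\pi^{d/2}\Gamma(s)(2\nu)^\nu}{\Gamma(\nu)\,l^{2\nu}}.
\]
With $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$, the RKHS on $\RR^d$ is the Sobolev space $H^s(\RR^d)$ with norm \cite[Sec.~4.2]{Ras06}
\begin{equation}
\|f\|_k^2=\frac{1}{c_1(2\pi)^d}\int\Big(\frac{2\nu}{l^2}+\|\xi\|^2\Big)^{s}|\hat f(\xi)|^2d\xi. \label{eq:norm}
\end{equation}
The norm on $D$ is the least norm of an extension to $\RR^d$ \cite{Aro50}, and we identify each $f\in\Fc_k(B)$ with its least-norm extension. The \emph{energy} $\Ec(f)=(2\pi)^{-d}\int\|\xi\|^{2s}|\hat f|^2$ satisfies
\begin{equation}
\Ec(f)\le c_1\|f\|_k^2,\qquad \Ec\big(f(w\,\cdot)\big)=w^{2\nu}\Ec(f). \label{eq:energy}
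\end{equation}
Unless stated otherwise, $\nu,d,l,B,\sigma$ are fixed. Asymptotic notation may depend on them, but is uniform in $f$. We write $\Pc_n$ for the polynomials of degree at most $n$, and set $m=\lceil s\rceil$.

\subsection{Related Work}

The bounds $r_T^*=\Omega(T^{-\theta})$ and $R_T^*=\Omega(T^{1-\theta})$ are from \cite{Sca17}, and their dependence on the error probability was improved in \cite{Cai21}. Upper bounds that match up to logarithmic factors follow from \cite{Val13,Cam21,Sal21,Li22} and the information gain estimates of \cite{Jan26}. The closest work is that of Ma and Scarlett \cite{Ma26}. They prove a lower bound for general kernels in terms of an effective dimension, with an explicit constant. For the Mat\'ern kernel they obtain $R_T^*=\Theta(T^{1-\theta})$ when $\nu<2$, and $R_T^*=O(T^{1-\theta}\sqrt{\log T})$ otherwise. We do not consider the squared exponential kernel, for which the lower bound of \cite{Sca17} was improved in \cite{Iwa26,Ma26}.

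Our proofs draw on the following earlier ideas.
\begin{enumerate}
\item The lower bound hides a peak at a random location and compares it with the zero function, as in \cite{Sca17,Cas14}. Choosing the peak through an extremal problem is standard in sharp estimation theory \cite{Kor93,Don94}. Our peak is the extremal function of a Taikov-type inequality \cite{Tai68}, and is a translation-invariant analogue of the hard functions in \cite{Ma26}.
\item The upper bounds use sequential tests to dismiss empty regions cheaply, as in adaptive sparse recovery \cite{Mal14}. A preliminary stage uses elimination with local polynomials, in the spirit of \cite{Wan19}.
\item For the exponential kernel, we couple the tests at different points so that their durations form a multitype branching process. The exponential supermartingale used to analyze it is standard for such processes; see, e.g., \cite{Cha20}.
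\end{enumerate}
To our knowledge, the equivalence with a testing problem, the coupled test, and the inequality that proves its optimality (Lemma~\ref{lem:key}) are new.

\section{Main Results}

Define
\[
\omega=\frac{1}{(4\pi)^{d/2}\Gamma(1+d/2)},\qquad \beta=\omega\,\frac{\pi\alpha}{\sin\pi\alpha},\qquad J=\Big\lceil 4+\frac d2\log_2(2d+1)\Big\rceil .
\]
Thus $(2\pi)^d\omega$ is the volume of the unit ball. Our benchmark is
\begin{equation}
\rho_T=\kappa_0\,\epsilon_T,\qquad\text{where}\qquad \kappa_0=\sqrt\beta\,\alpha^{-\alpha/2}e^{-\theta},\qquad \epsilon_T=(c_1B^2)^{\alpha/2}\Big(\frac{\sigma^2}{T}\Big)^{\theta}. \label{eq:rho}
\end{equation}

\begin{theorem}\label{thm:simple}
\emph{(Simple Regret)} For all $\nu,l,B,\sigma>0$ and $d\ge1$, the following hold.
\begin{enumerate}
\item The limit $C_{\nu,d}=\lim_{T\to\infty}r_T^*/\rho_T$ exists and depends only on $\nu$ and $d$.
\item It satisfies $1\le C_{\nu,d}\le(20J)^\theta$.
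\item We have $C_{1/2,1}=1$. That is, for $k(x,x')=e^{-|x-x'|/l}$ on $[0,1]$,
\[
r_T^*=(1+o(1))\Big(\frac{B^2\sigma^2}{e\,l\,T}\Big)^{1/4}.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:cumul}
\emph{(Cumulative Regret)} For all $\nu,l,B,\sigma>0$ and $d\ge1$,
\[
2^\theta\le\liminf_{T\to\infty}\frac{R_T^*}{T\rho_T}\le\limsup_{T\to\infty}\frac{R_T^*}{T\rho_T}\le\Big(\frac{1305\,J}{\theta}\Big)^{\theta}.
\]
\end{theorem}

The bounds in both theorems meet as the dimension grows.

\begin{corollary}\label{cor:dim}
Fix $\nu,l,B,\sigma$. As $d\to\infty$, each of $\lim_T T^\theta r_T^*$, $\liminf_T T^{\theta-1}R_T^*$, and $\limsup_T T^{\theta-1}R_T^*$ converges to
\[
\frac{B}{\sqrt{\Gamma(\nu+1)}}\Big(\frac{e\nu}{2\pi l^2}\Big)^{\nu/2}.
\]
\end{corollary}
\begin{proof}
All of the bounds in the two theorems are $1+O(\frac{\log d}{d})$. Moreover, $T^\theta\rho_T=(\beta\sigma^2/e)^\theta(\beta c_1B^2/\alpha)^{\alpha/2}$. Stirling's formula gives $\beta^\theta\sim(2\pi d/e)^{-\nu/2}$ and $\beta c_1\sim(\nu d/l^2)^\nu/\Gamma(\nu+1)$.
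\end{proof}

\textbf{Comparisons to Existing Bounds:} Inverting Theorem~\ref{thm:simple} gives, as $\epsilon\to0$,
\[
T^*(\epsilon)=(A_{\nu,d}+o(1))\,\frac{\beta\sigma^2}{e\,\epsilon^2}\Big(\frac{\beta c_1B^2}{\alpha\,\epsilon^2}\Big)^{\frac{d}{2\nu}},\qquad 1\le A_{\nu,d}\le20J,\qquad A_{1/2,1}=1,
\]
where $A_{\nu,d}=C_{\nu,d}^{1/\theta}$. This replaces the Mat\'ern part of \cite[Thm.~1]{Sca17} by an asymptotic equivalence, whose constant is known within a factor $O(d\log2d)$. Table~\ref{tbl} summarizes the comparison. The theorems also show that for the exponential kernel, the optimal cumulative regret per round asymptotically exceeds the optimal simple regret by a factor of at least $2^{1/4}$.

We determine $C_{\nu,d}$ exactly only for $(\nu,d)=(\frac12,1)$, and we do not prove that $R_T^*/(T\rho_T)$ converges for fixed $d$. All of the results take $T\to\infty$ first, and the algorithms are not designed to be practical.

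\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
Ratio of upper to lower bound & Previous \cite{Sca17,Ma26} & This paper ($T\to\infty$)\\ \hline\hline
Simple regret, $\nu=\frac12$, $d=1$ & $O(1)$ & $1$\\ \hline
Simple regret, $\nu<2$ & $O(1)$ & $(20J)^\theta$\\ \hline
Simple regret, $\nu\ge2$ & $O(\sqrt{\log T})$ & $(20J)^\theta$\\ \hline
Cumulative regret, $\nu<2$ & $O(1)$ & $(653J/\theta)^\theta$\\ \hline
Cumulative regret, $\nu\ge2$ & $O(\sqrt{\log T})$ & $(653J/\theta)^\theta$\\ \hline
\end{tabular}
\caption{Gaps between the regret bounds. The implied constants in the middle column may depend on all of the fixed parameters.\label{tbl}}
\end{table}

Section~\ref{sec:ensemble} constructs the functions for the lower bounds, and Section~\ref{sec:screens} constructs the tests for the upper bounds. Section~\ref{sec:regret} completes the proofs.

\section{Construction of an Ensemble of Functions}\label{sec:ensemble}

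Define $g$ by $\hat g(\xi)=\beta^{-1}(1+\|\xi\|^{2s})^{-1}$. The substitution $t=\|\xi\|^d$ and the beta integral give
\[
g(0)=\frac\omega\beta\int_0^\infty\frac{dt}{1+t^{1/\alpha}}=1,\qquad
\|g\|_2^2=\frac\omega{\beta^2}\int_0^\infty\frac{dt}{(1+t^{1/\alpha})^2}=\frac{2\theta}\beta .
\]
Since $\|g\|_2^2+\Ec(g)=g(0)/\beta$, we have $\Ec(g)=\alpha/\beta$. As $\hat g$ is positive and integrable, $g$ is maximized at $0$ and vanishes at infinity.

Fix $I>0$, and choose a height $h$ and a width $w$ such that
\begin{equation}
\frac{\alpha h^2}{\beta w^{2\nu}}=c_1B^2,\qquad \frac{T h^2w^d\theta}{\beta\sigma^2}=I;\qquad\text{this gives}\qquad h=\Big(\frac{eI}\theta\Big)^\theta\rho_T. \label{eq:hw}
\end{equation}
Then $w\to0$ as $T\to\infty$. By \eqref{eq:norm} and dominated convergence, the norm of $hg(\cdot/w)$ on $\RR^d$ tends to $B$. Hence there is $h'=(1-o(1))h\le h$ such that $f_z=h'g((\cdot-z)/w)$ belongs to $\Fc_k(B)$ for all $z\in D$.

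\begin{lemma}\label{lem:lower}
Let $Z$ be uniform on $D$, let $f=f_Z$, and fix $\eta\in(0,1)$. If an algorithm selects $\hat x$ after $t\le T$ observations, then
\[
\PP\big[f(x^*)-f(\hat x)\ge(1-\eta)h'\big]\ge e^{-It/T}-o(1),
\]
uniformly in $t$ and in the algorithm.
\end{lemma}
\begin{proof}
Let $P$ be the joint law of $Z$, the first $t$ rounds, and $\hat x$. Let $P_0$ be the same law when the observations come from the zero function, so that $Z$ is independent of everything else. By the chain rule and \eqref{eq:hw},
\[
D(P_0\|P)=\frac1{2\sigma^2}\sum_{i\le t}\EE_0\int_Df_z(x_i)^2dz\le\frac{th^2w^d\|g\|_2^2}{2\sigma^2}=\frac{It}T .
\]
Let $p_0$ and $p$ be the probabilities of the event $\{g((\hat x-Z)/w)\le\eta\}$ under $P_0$ and $P$. The set $\{g>\eta\}$ is bounded, so $p_0=1-O(w^d)$. Data processing gives $It/T\ge p_0\log(1/p)-H_2(p_0)$, where the binary entropy $H_2(p_0)$ tends to zero. Solving for $p$ proves the claim.
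\end{proof}

\section{Construction of Screening Procedures}\label{sec:screens}

A function of bounded energy can have sharp peaks in only a few places. An algorithm can therefore afford to examine every suspicious region in detail, and most of its budget goes to dismissing the other regions. This section isolates that task.

\subsection{Definitions}

Let $\Uc=\{F-c:F\in H^s(\RR^d),\ \Ec(F)\le1,\ c\in\RR\}$, and let $\varphi\in\Uc$ be unknown. We work in continuous time: observing a site $x$ reveals a Brownian motion $Y$ with drift $\varphi(x)$ and unit variance, started afresh at each visit.

A \emph{screen} specifies, for each large $L$, a sequential rule that observes at most $L^{O(1)}$ sites of the \emph{window} $[-L,2L]^d$. Its total observation time is $N\in[0,\infty]$, and $N<\infty$ is interpreted as dismissing the block $[0,L]^d$. For $\tau,V>0$, we say that the screen has:
\begin{itemize}
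\item \emph{cost} $\tau$ if $\EE[N]\le(\tau+o(1))L^d$ as $L\to\infty$ and $\eta\to0$, uniformly over all $\varphi$ with $|\varphi|\le\eta$ on the window;
\item \emph{risk} $V$ if $\varphi(z)\PP[N<\infty]\le V+o(1)$ as $L\to\infty$, uniformly over all $\varphi\in\Uc$ and all $z\in[0,L]^d$ that maximize $\varphi$ on the window.
\end{itemize}
Let
\begin{equation}
\kappa=\inf\{V\tau^\theta:\text{some screen has cost $\tau$ and risk $V$}\}. \label{eq:kappa}
\end{equation}
This number depends only on $\nu$ and $d$. We will show that $r_T^*/\epsilon_T\to\kappa$.

Our screens are built from the one-sided test $\mathsf T(a,b)$, which observes a site $x$ until $Y(t)-bt$ first equals $-a$. Its \emph{mirror image} does the same with $-Y$. Put $\mu=\varphi(x)-b$ and $U(\mu,v)=\mu+\sqrt{\mu^2+2v}$. The duration $t$ of the test satisfies \cite[Sec.~3.5.C]{Kar91}
\begin{equation}
\EE[t]=\frac a{|\mu|}\quad(\mu<0),\qquad\EE\big[e^{-vt}\one\{t<\infty\}\big]=e^{-aU(\mu,v)}\quad(v\ge0). \label{eq:passage}
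\end{equation}
In particular, $\PP[t<\infty]=e^{-2a\mu_+}$. The next two constructions use the sites
\[
\Gc=\Delta\ZZ^d\cap[-\sqrt L,L+\sqrt L]^d,\qquad \Delta=1/L,
\]
for which $\Delta^d|\Gc|=(1+o(1))L^d$.

\subsection{General Mat\'ern Kernel}

\begin{lemma}\label{lem:general}
Let $\tau_0=2.1J$ and $v_0=(1+\frac54\theta)\sqrt\beta$. There is a screen of cost $\tau_0$ such that, for all large $L$, all $\varphi\in\Uc$, and all $z\in[0,L]^d$,
\begin{equation}
\PP[N<\infty]\le\exp\big(-(\varphi(z)/v_0-1)_+\big). \label{eq:tail}
\end{equation}
This screen has risk $v_0$, and $v_0\tau_0^\theta\le\kappa_0(20J)^\theta$.
\end{lemma}
\begin{proof}
\textbf{A smoothing kernel:} We use a kernel of de la Vall\'ee Poussin type. Let $B_r$ be the centered ball of radius $r$, and let $\delta=\frac1{2d}$. Take a smooth radial probability density $\chi$ supported in $B_\delta$ with $\|\chi\|_2\le\frac32|B_\delta|^{-1/2}$, and set $\hat K=\one_{B_{1+\delta}}*\chi$. Then $K$ is a real, even Schwartz function, $0\le\hat K\le1$, and $\hat K=1$ on $B_1$.

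The inequalities $\sin\pi\alpha\le4\alpha(1-\alpha)$ and $\sin\pi\alpha\le\pi(1-\alpha)$ give, respectively,
\begin{gather}
\max\{\|K\|_\infty,\|K\|_2^2\}\le\omega(1+\delta)^d\le\sqrt e\,\tfrac8\pi\,\theta\beta<4.2\,\theta\beta, \label{eq:K2}\\
(2\pi)^{-d}\int|1-\hat K|^2\|\xi\|^{-2s}d\xi\le\frac{\omega d}{2\nu}=\frac{\omega\alpha}{1-\alpha}\le\beta. \label{eq:Kbias}
\end{gather}
By Cauchy--Schwarz and Plancherel, $\|K\|_1\le|B_{1+\delta}|^{1/2}\|\chi\|_2\le\frac32(2d+1)^{d/2}$. Hence $2^J-1\ge8\|K\|_1$.

\textbf{Discretization:} For $x\in\Gc$, set $K_x=K(x-z)+p(x-z)\one\{\|x-z\|\le1\}$, where $p\in\Pc_m$ is chosen so that $\Delta^d\sum_xK_xP(x)=P(z)$ for all $P\in\Pc_m$. The kernel $K$ has integral one and vanishing higher moments, and the discrete Gram matrix of $\Pc_m$ on the unit ball tends to a nonsingular matrix. Therefore $p$ exists and tends to zero as $L\to\infty$. This limit and those below are uniform in $z$.

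The function $\Psi(\xi)=\Delta^d\sum_xK_xe^{i\xi\cdot(x-z)}$ tends to $\hat K(\xi)$ pointwise, and $|1-\Psi(\xi)|=O(\min\{1,\|\xi\|^{m+1}\})$. Writing $\varphi=F-c$, we have
\[
\varphi(z)-\Delta^d\sum_xK_x\varphi(x)=(2\pi)^{-d}\int\hat F(\xi)e^{i\xi\cdot z}(1-\Psi(\xi))\,d\xi .
\]
Cauchy--Schwarz, dominated convergence, and \eqref{eq:Kbias} now yield
\begin{equation}
\Delta^d\sum_xK_x\varphi(x)\ge\varphi(z)-\sqrt\beta-o(1), \label{eq:repro}
\end{equation}
uniformly in $\varphi$. Also, $\Delta^d\sum K_x^2\to\|K\|_2^2$, $\Delta^d\sum|K_x|\to\|K\|_1$, and $\max|K_x|\le\|K\|_\infty+o(1)$.

\textbf{The screen:} Let $b_j=2^j\theta\sqrt\beta/(4\|K\|_1)$ for $0\le j<J$. For every $x\in\Gc$ and every $j$, run $\mathsf T(1.05\,b_j\Delta^d,b_j)$ and its mirror image. By \eqref{eq:passage}, the cost is $2.1J$, and
\[
-\log\PP[N<\infty]=2.1\,\Delta^d\sum_x\sum_jb_j(|\varphi(x)|-b_j)_+ .
\]
For $y\in\RR$ and $|t|\le(2^J-1)b_0$, we have
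\[
\sum_jb_j(|y|-b_j)_+\ge\int_{b_0}^{2^Jb_0}(|y|-b)_+\,db\ge\int_{b_0}^{b_0+|t|}(|y|-b)\,db\ge ty-\frac{t^2}2-b_0|t|.
\]
Apply this with $y=\varphi(x)$ and $t=K_x/(2.1\sqrt\beta)$. This is allowed for large $L$, since then $|t|\le2\theta\sqrt\beta\le(2^J-1)b_0$. Together with \eqref{eq:repro}, we obtain
\[
-\sqrt\beta\,\log\PP[N<\infty]\ge\varphi(z)-\sqrt\beta-\frac{\|K\|_2^2}{4.2\sqrt\beta}-\frac{\theta\sqrt\beta}4-o(1).
\]
Because \eqref{eq:K2} is strict, the right-hand side is at least $\varphi(z)-v_0$ for large $L$. As $\sqrt\beta\le v_0$, this proves \eqref{eq:tail}.

The risk is $v_0$ because $ye^{-(y-1)_+}\le1$. Finally, $v_0\tau_0^\theta\le\sqrt\beta e^{-\theta}(2.1e^{9/4}J)^\theta\le\kappa_0(20J)^\theta$.
\end{proof}

\subsection{Exponential Kernel}

Let $\nu=\frac12$ and $d=1$. Then $\Ec(F)=\int(F')^2$, $g(x)=e^{-|x|}$, and $\kappa_0=(2e)^{-1/4}$.

Equality in the proof of Lemma~\ref{lem:lower} calls for a test that ends with the same likelihood ratio against every translate of $g$. To achieve this, we let a long test at one site trigger further testing at nearby sites. The coupling kernel is $q(x)=\frac34e^{-2|x|}$, chosen so that
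\begin{equation}
q*g=g-\tfrac12g^2. \label{eq:qg}
\end{equation}
The following inequality will show that no other function is harder to detect than $g$, once its height is taken into account. It holds with equality for $\varphi=u=g$, and is proved in the appendix.

\begin{lemma}\label{lem:key}
Let $\varphi$ be locally absolutely continuous on $\RR$, with $\int(\varphi')^2\le1$ and $H=\varphi(0)>0$. Suppose that a bounded, continuous, positive function $u$ satisfies
\begin{equation}
\varphi=1+\frac u2-\frac{q*u}u. \label{eq:u}
\end{equation}
Then $\int u\ge2+8\log H$.
\end{lemma}

\begin{lemma}\label{lem:branch}
For each $a>0$, there is a screen of cost $4a$ such that
\begin{equation}
H\,\PP[N<\infty]\le e^{-2a}H^{1-8a}+o(1), \label{eq:branch}
\end{equation}
uniformly over the pairs $(\varphi,z)$ in the definition of risk that have $H=\varphi(z)\ge e^{-1/4}$. In particular, $a=\frac18$ gives cost $\frac12$ and risk $e^{-1/4}$, so that $\kappa\le\kappa_0$.
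\end{lemma}
\begin{proof}
\textbf{The screen:} For a function $u$ on $\Gc$, write $(q\star u)(x)=\Delta\sum_{y\in\Gc}q(x-y)u(y)$. Set $a_0\equiv a\Delta$. In generation $i=0,1,\dots$, run $\mathsf T(a_i(x),1)$ at every $x\in\Gc$, record its duration $t_i(x)$, and set $a_{i+1}=q\star t_i$. The total time is $N=\sum_{i,x}t_i(x)$.

If $|\varphi|\le\eta$, then $\EE[t_i(x)]\le\EE[a_i(x)]/(1-\eta)$. Moreover, $\sum_xa_{i+1}(x)\le(\frac34+o(1))\sum_xt_i(x)$. Summing the resulting geometric series shows that the cost is $4a$.

\textbf{A supermartingale:} Suppose that $0\le u\le U(\varphi-1,q\star u)$ on $\Gc$. Let $X_i=\exp(-\sum_xu(x)a_i(x))$, with $X_i=0$ if an earlier test does not end. Since $q$ is even, $\sum_xu\,a_{i+1}=\sum_x(q\star u)\,t_i$. Hence \eqref{eq:passage} shows that $X_i$ is a supermartingale. On the event $\{N<\infty\}$ we have $X_i\to1$, so Fatou's lemma gives
\begin{equation}
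\PP[N<\infty]\le\exp\Big(-a\Delta\sum_xu(x)\Big). \label{eq:super}
\end{equation}

\textbf{Reduction to sequences:} It suffices to verify \eqref{eq:branch} along a subsequence of any sequence $(L_n,\varphi_n,z_n)$ with $L_n\to\infty$. Translate the functions and the sites so that $z_n=0$, and let $H_n=\varphi_n(0)$. The translated sites have vanishing spacing and span intervals that exhaust $\RR$. Also, $|\varphi_n(x)-\varphi_n(y)|\le|x-y|^{1/2}$.

If $H_n\to\infty$, take $u=2(\varphi_n-1)_+=U(\varphi_n-1,0)$. Then $\Delta\sum u\ge2(H_n-2)$, and \eqref{eq:super} gives $H_n\PP[N<\infty]\to0$. Otherwise, we may assume that $\varphi_n\to\varphi$ locally uniformly, where $\int(\varphi')^2\le1$ and $H=\varphi(0)\ge e^{-1/4}$.

\textbf{A discrete solution:} Let $Q_n(u)=\Delta\sum_x\big[(\varphi_n-1)u^2+u\,(q\star u)\big]$. Integration by parts and Cauchy--Schwarz give $\int\varphi g^2\ge H-8^{-1/2}$. Thus, by \eqref{eq:qg},
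\[
Q_n(g)\to\int\varphi g^2-\tfrac13\ge e^{-1/4}-8^{-1/2}-\tfrac13>0.09 .
\]
For large $n$, it follows that a maximizer $u_n$ of $Q_n(u)-\frac\Delta3\sum u^3$ over $u\ge0$ is nonzero. It is then strictly positive, because the partial derivative at a zero coordinate would be $2\Delta\,q\star u_n>0$. The stationarity condition reads
\begin{equation}
\varphi_n=1+\frac{u_n}2-\frac{q\star u_n}{u_n},\qquad\text{equivalently}\qquad u_n=U(\varphi_n-1,q\star u_n). \label{eq:un}
\end{equation}
Evaluating \eqref{eq:un} at the maximum of $u_n$ and using $q\star1\le1$ gives $u_n\le2H_n$. Symmetrizing the double sum and applying the AM--GM inequality gives $\sum g^2(q\star u_n)/u_n\ge\sum g\,(q\star g)$. Therefore
\begin{equation}
\tfrac\Delta2\sum_x g^2u_n\ge Q_n(g)>0.09. \label{eq:nontriv}
\end{equation}

\textbf{Passing to the limit:} The functions $q\star u_n$ are uniformly bounded and uniformly Lipschitz on $\RR$. Along a subsequence, they converge locally uniformly to some $v$. By \eqref{eq:un}, $u_n$ then converges locally uniformly on the sites to the bounded continuous function $u=U(\varphi-1,v)$. Dominated convergence gives $v=q*u$, and \eqref{eq:nontriv} shows that $u\not\equiv0$. Hence $v>0$, so $u>0$ and \eqref{eq:u} holds.

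By Fatou's lemma and Lemma~\ref{lem:key}, $\liminf_n\Delta\sum u_n\ge2+8\log H$. Substituting this into \eqref{eq:super} proves \eqref{eq:branch}.
\end{proof}

\subsection{Screens from Optimization Algorithms}

We return to general $\nu$ and $d$, and show that every optimization algorithm yields a screen. The first step is to control the lower-order part of the RKHS norm by finitely many function values.

\begin{lemma}\label{lem:norm}
For each $\eta>0$, there are a finite set $X\subset D$ and a constant $C$ such that every $\varphi\in\Uc$, restricted to $D$, satisfies $\|\varphi\|_k\le(1+\eta)c_1^{-1/2}+C\max_X|\varphi|$.
\end{lemma}
\begin{proof}
Fix a small $\eta'>0$. Write $\varphi=F_{\rm hi}+F_{\rm lo}-c$, splitting $\hat F$ at $\|\xi\|=\Omega$. By \eqref{eq:norm}, we can fix $\Omega$ so large that $\|F_{\rm hi}\|_k\le(1+\eta')c_1^{-1/2}$.

By Cauchy--Schwarz, every derivative of $F_{\rm lo}$ of order $j\ge m$ is $O(\Omega^{j-\nu})$, uniformly in $j$ and $\varphi$. Hence the Taylor series of $F_{\rm lo}$ converges in $C^m([-1,2]^d)$, uniformly in $\varphi$. Multiplying by a smooth cutoff shows that it also converges in the RKHS on $D$. Thus, for some $n$ independent of $\varphi$, the orthogonal projection $\Pi$ of this RKHS onto $\Pc_n$ satisfies $\|\varphi-\Pi\varphi\|_k\le(1+2\eta')c_1^{-1/2}$.

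The operator $\Pi$ has finite rank, and finite combinations of point evaluations are dense in the dual of an RKHS. So there are $X$ and $C'$ with $\|\Pi\varphi\|_k\le C'\max_X|\varphi|+\eta'\|\varphi\|_k$. Adding the two bounds and taking $\eta'$ small proves the lemma.
\end{proof}

\begin{lemma}\label{lem:converse}
We have $\kappa\le\liminf_{n\to\infty}r_n^*/\epsilon_n$.
\end{lemma}
\begin{proof}
Fix $\eta>0$, take $X$ from Lemma~\ref{lem:norm}, and set $\zeta=\sqrt{c_1}B/(1+2\eta)$. There is $\delta>0$ such that $\max_X|\varphi|\le\delta$ implies $\zeta\varphi\in\Fc_k(B)$. Take an $n$-round algorithm whose worst-case expected simple regret is at most $(1+\eta)r_n^*$. Let $b=n^{-\theta/2-1/4}$, so that $b=o(n^{-\theta})$ and $b^{-2}=o(n)$.

Cover $[0,L]^d$ by $\lceil L\rceil^d$ unit cubes. On each cube, identified with $D$, do the following:
\begin{enumerate}
\item Run $\mathsf T(1/b,b)$ and its mirror image at every point of $X$.
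\item Run the algorithm on $\zeta\varphi$, answering each query by observing for time $\zeta^2/\sigma^2$.
\item Run $\mathsf T(1/b,b)$ at the reported point $\hat x$.
\end{enumerate}
For fixed $n$, this screen has cost $\tau=n\zeta^2/\sigma^2+(2|X|+1)b^{-2}$.

At a site of value $y$, the test $\mathsf T(1/b,b)$ ends with probability $P(y)=e^{-2(y/b-1)_+}$, and $yP(y)\le b$. Consider a cube containing $z$, and let $y=\max_X|\varphi|$. If $y\le\delta$, then
\[
\varphi(z)\PP[N<\infty]\le\EE[\varphi(z)-\varphi(\hat x)]+\EE\big[\varphi(\hat x)_+P(\varphi(\hat x))\big]\le(1+\eta)r_n^*/\zeta+b .
\]
If $y>\delta$, then $\varphi(z)\le\|\varphi\|_k\le C''y$ by Lemma~\ref{lem:norm}, with $C''$ independent of $n$. In this case $\varphi(z)\PP[N<\infty]\le C''yP(y)\le C''b$.

The risk is therefore $V=(1+\eta)r_n^*/\zeta+O(b)$. As $n\to\infty$, we get
\[
\kappa\le V\tau^\theta\le(1+o(1))(1+\eta)(1+2\eta)^\alpha\,\frac{r_n^*}{\epsilon_n}+o(1).
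\]
Letting $\eta\to0$ completes the proof.
\end{proof}

\section{Bounding the Regret}\label{sec:regret}

It remains to turn a screen into an optimization algorithm with negligible overhead.

\subsection{Auxiliary Lemmas and Definitions}\label{sec:aux}

\textbf{Rescaling:} Given a constant $\bar\tau>0$, we now let $h=\bar\tau^\theta\epsilon_T$ and define $w$ by $h^2w^{-2\nu}=c_1B^2$. We work with $F(x)=f(wx)/h$ on the cube $D_w=[0,1/w]^d$, and let $x^*$ denote a maximizer of $F$ there. By \eqref{eq:energy}, $\Ec(F)\le1$. Put
\[
M=w^{-d}=\Theta(T^\alpha),\qquad\Lambda=\log T,\qquad F^*=F(x^*),\qquad\gap(x)=F^*-F(x).
\]

One query is equivalent to an increment of duration $h^2/\sigma^2$ of a Brownian motion with drift $F(x)$. The budget of $T$ queries thus equals $Th^2/\sigma^2=\bar\tau M$ units of time. By filling in the increments with independent Brownian bridges, an algorithm simulates continuous observation exactly, and wastes at most one query per site.

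\textbf{Polynomial approximation:} We use two classical facts. First, for any cubes $Q$ of side $r$ with disjoint interiors,
\begin{equation}
\sum_Q\inf_{p\in\Pc_m}\|F-p\|_{L^\infty(Q)}^2=O(r^{2\nu}). \label{eq:BH}
\end{equation}
Indeed, the Bramble--Hilbert lemma for integer or fractional order \cite{Dup80} and the Sobolev embedding bound each term by $O(r^{2\nu})|F|^2_{W^{s,2}(Q)}$. These squared seminorms sum to $O(\Ec(F))$.

Second, the Remez inequality of \cite{Bru73} states that for a cube $Q$, a nonzero $p\in\Pc_m$, and $t>0$,
\begin{equation}
\big|\{x\in Q:|p(x)|\le t\|p\|_{L^\infty(Q)}\}\big|\le4d\,t^{1/m}|Q|. \label{eq:remez}
\end{equation}

\begin{lemma}\label{lem:est}
Let $E$ be a subset of a cube of side $r$ in $D_w$, and let $1/\Lambda\le\delta=O(1/h)$. By querying only in $E$, for time $O\big((1+r\delta^{-1/\nu})^d\delta^{-2}\Lambda^2\big)$, one can construct $\tilde F$ such that $\sup_E|\tilde F-F|\le\delta$ with probability at least $1-T^{-3}$, for all large $T$.
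\end{lemma}
\begin{proof}
Cover $E$ by a grid of cubes $Q$ of side $c\delta^{1/\nu}$. On each of them, $F$ is within $O(c^\nu\delta)$ of $\Pc_m$, by \eqref{eq:BH}. Take a basis of the restrictions of $\Pc_m$ to $E\cap Q$. Choose interpolation nodes in $E\cap Q$ whose determinant in this basis has at least half of the supremal absolute value (a barycentric spanner \cite{Awe08}). By Cramer's rule, the Lagrange functions are bounded by $2$ on $E\cap Q$.

Observe each node for time $\delta^{-2}\Lambda^2$, which exceeds the duration of one query, and interpolate the empirical means. For small $c$, the bias is at most $\delta/2$. The noise exceeds $\delta/2$ somewhere on $E\cap Q$ with probability $e^{-\Omega(\Lambda^2)}$, and there are $T^{O(1)}$ cubes.
\end{proof}

Partition $D_w$ into cubic \emph{blocks} of side $L\sim\Lambda^{8+4/\nu}$. The window of a block is the concentric cube of side $3L$. A block is \emph{flat} if its window lies in $D_w$ and $F$ oscillates by at most $1/\Lambda$ on the window.

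\begin{lemma}\label{lem:flat}
For some $c>0$, only $O(M^{1-c})$ blocks are non-flat and contain a point with gap at most $4\Lambda^3$.
\end{lemma}
\begin{proof}
Form a second partition of $D_w$, into large cubes of side $S\sim M^{1/(4\nu+2d)}$. The blocks whose window is not inside a single large cube have total volume $O(ML/S)$. By \eqref{eq:BH}, the large cubes on which $F$ is not within $1/(4\Lambda)$ of $\Pc_m$ have total volume $O(S^{2\nu+d}\Lambda^2)=O(\sqrt M\Lambda^2)$.

On any other large cube, let $p\in\Pc_m$ be within $1/(4\Lambda)$ of the gap function, and let $P$ be its supremum norm there. By the equivalence of norms on $\Pc_m$, the oscillation of $p$ on a window in this cube is $O(PL/S)$. If $P\le\sqrt S$, all blocks with such windows are flat for large $T$.

If $P>\sqrt S$, each such block that contains a point with gap at most $4\Lambda^3$ lies in the set where $|p|\le5\Lambda^3+O(PL/S)\le PS^{-1/3}$. By \eqref{eq:remez}, this set occupies a fraction $O(S^{-1/(3m)})$ of the large cube. Adding the three volumes proves the lemma.
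\end{proof}

Both of our algorithms begin with the two stages below. Each algorithm computes $O(T)$ estimates in total, and each estimate is inaccurate with probability at most $T^{-3}$. We analyze the run in which every inaccurate estimate is replaced by the truth. It differs from the actual run with probability $O(T^{-2})$, which is negligible because $|f|\le B$.

\textbf{Stage 1 (coarse elimination):} Let $\delta_j=2^j\Lambda^3$, let $j_0$ be the least index with $\delta_{j_0}\ge B/h$, and set $E_{j_0}=D_w$. For $j=j_0,\dots,0$, use Lemma~\ref{lem:est} to compute $\tilde F_j$ on $E_j$ with accuracy $\delta_j$. For $j\ge1$, put
\[
E_{j-1}=\{x\in E_j:\tilde F_j(x)\ge\sup\tilde F_j-5\delta_j\}.
\]
By induction,
\begin{equation}
\{\gap\le6\delta_j\}\subseteq E_j\subseteq\{\gap\le14\delta_j\}. \label{eq:Ej}
\end{equation}
Since $M\delta_{j_0}^{-d/\nu}=\Theta(1)$, step $j$ takes time $O(M\Lambda^2\delta_j^{-2})$. Hence the duration of this stage and the time integral of the gap over it are both $O(M/\Lambda)$.

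Call a block \emph{active} if it meets $\{x\in E_0:\tilde F_0(x)\ge\sup\tilde F_0-2\delta_0\}$. This set contains $x^*$, and all of its points have gap at most $4\Lambda^3$. Thus the block $Q^*$ containing $x^*$ is active, and all but $O(M^{1-c})$ active blocks are flat. By \eqref{eq:Ej}, the window of a flat active block lies in $E_0$.

\textbf{Stage 2 (representatives):} Each active block $Q$ receives a representative $x_Q\in E_0\cap Q$ and a value $c_Q$ with $|c_Q-F(x_Q)|\le1/\Lambda$.

To \emph{resolve} $Q$ means to estimate $F$ on $E_0\cap Q$ with accuracy $1/\Lambda$, to let $x_Q$ maximize the estimate within $1/\Lambda$, and to let $c_Q$ be its estimated value. By Lemma~\ref{lem:est}, this takes time at most $t_{\rm res}$, a fixed power of $\Lambda$. If $Q^*$ is resolved, then $F^*-c_{Q^*}\le2/\Lambda$.

Resolve every active block whose window is not contained in $E_0$. None of these blocks is flat. For every other active block, let $x_Q$ be its center, and obtain $c_Q$ by observing $x_Q$ for time $\Lambda^4$. The stage takes time $O(M^{1-c}t_{\rm res}+M\Lambda^4/L^d)=o(M/\Lambda^3)$, and all of its queries have gap at most $14\Lambda^3$.

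\textbf{Applying a screen:} To \emph{apply} a screen to an unresolved active block $Q$, run it on $\varphi=F-c_Q$, translated to $Q$. If its running time reaches $\Lambda t_{\rm res}$, interrupt it and resolve $Q$. Thus $Q$ remains unresolved only if $N<\infty$, and the time used is at most
\begin{equation}
(1+1/\Lambda)\min\{N,\Lambda t_{\rm res}\}+h^2\Lambda^{O(1)}. \label{eq:time}
\end{equation}
The last term accounts for the wasted queries. All queries lie in the window of $Q$, and hence in $E_0$. If $Q$ is flat, then $|\varphi|\le2/\Lambda$ on this window.

\subsection{Completion of the Proof of Theorem \ref{thm:simple}}

\textbf{Upper bound from a screen:} Take a screen with cost $\tau$ and risk $V$, and fix $\bar\tau>\tau$. After Stages 1 and 2, apply the screen to every unresolved active block. Report the representative with the largest value. If the budget runs out first, report an arbitrary point.

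Condition on Stages 1 and 2. The bounds \eqref{eq:time} for different blocks are independent, and each is at most $\Lambda^{O(1)}$. By the definition of cost and Lemma~\ref{lem:flat}, their expected sum is at most $(\tau+o(1))M$. Hoeffding's inequality shows that the budget $\bar\tau M$ is exceeded with probability $O(T^{-2})$.

Let $y=F^*-c_{Q^*}$ at the end of Stage 2. When the budget is not exceeded, the reported point has gap at most
\begin{equation}
y_+\one\{Q^*\text{ is never resolved}\}+O(1/\Lambda). \label{eq:final}
\end{equation}
By the definition of risk with $z=x^*$, the expectation of \eqref{eq:final} is at most $V+o(1)$. Hence $r_T^*\le(V+o(1))\bar\tau^\theta\epsilon_T$. Letting $\bar\tau\downarrow\tau$ and optimizing over screens gives $\limsup_Tr_T^*/\epsilon_T\le\kappa$.

\textbf{Combining the bounds:} Together with Lemma~\ref{lem:converse}, this proves the first part of the theorem, with $C_{\nu,d}=\kappa/\kappa_0$.

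Next, take $I=\theta$ in Section~\ref{sec:ensemble}, so that the height in \eqref{eq:hw} is $e^\theta\rho_T$. Lemma~\ref{lem:lower} with $t=T$ and $\eta\to0$ gives $C_{\nu,d}\ge1$. Lemma~\ref{lem:general} gives $C_{\nu,d}\le(20J)^\theta$, and Lemma~\ref{lem:branch} gives $C_{1/2,1}\le1$. For the exponential kernel we have $c_1=2/l$ and $\alpha=\beta=\frac12$, so \eqref{eq:rho} becomes $\rho_T=(B^2\sigma^2/(elT))^{1/4}$. \qed

\subsection{Completion of the Proof of Theorem \ref{thm:cumul}}

\textbf{Lower bound:} Apply Lemma~\ref{lem:lower} to each of $x_1,\dots,x_T$, sum, and let $\eta\to0$. By \eqref{eq:hw} and Jensen's inequality,
\[
\liminf_T\frac{R_T^*}{T\rho_T}\ge\Big(\frac{eI}\theta\Big)^\theta\int_0^1e^{-It}dt\ge\Big(\frac{eI}\theta\Big)^\theta e^{-I/2}.
\]
The choice $I=2\theta$ gives $2^\theta$.

\textbf{The algorithm:} Take $\tau_0$ and $v_0$ from Lemma~\ref{lem:general}. Set $\bar\tau=24\tau_0/\theta$ and $v_j=2^jv_0$, and let $j_1$ be the least index with $v_{j_1}\ge14\Lambda^3$.

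The \emph{level-$j$ screen} runs the screen of Lemma~\ref{lem:general} independently $j+1$ times on $2^{-j}\varphi(2^{j/\nu}\cdot)$, which belongs to $\Uc$ by \eqref{eq:energy}. The rescaled block has side $2^{-j/\nu}L$, which tends to infinity uniformly in $j\le j_1$. One unit of observation time for the rescaled function takes $4^{-j}$ units for $\varphi$. Consequently,
\begin{align}
\EE[N]&\le(\tau_0+o(1))(j+1)4^{-j}L^d&&\text{on a flat block,} \label{eq:costj}\\
\PP[N<\infty]&\le\exp\big(-(j+1)(y/v_j-1)_+\big)&&\text{on $Q^*$,} \label{eq:tailj}
\end{align}
where $y=F^*-c_{Q^*}$ as before.

After Stages 1 and 2, perform the following steps for $j=j_1,\dots,0$:
\begin{enumerate}
\item Apply the level-$j$ screen to every active block that is neither resolved nor discarded.
\item Let $c^{(j)}$ be the largest current value among all active blocks.
\item Discard the blocks with $c_Q<c^{(j)}-2v_j-1/\Lambda$.
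\end{enumerate}
Then query the representative of value $c^{(0)}$ until the horizon. Running out of budget earlier only removes nonnegative terms from the bounds below.

\textbf{Quality of the best value:} Condition on Stages 1 and 2. We claim that
\begin{equation}
\EE[F^*-c^{(j)}]\le v_j+O(1/\Lambda). \label{eq:best}
\end{equation}
It suffices to show that $yp\le v_j$, where $p$ is the probability that $Q^*$ is unresolved after level $j$.

An unresolved $Q^*$ can be discarded at level $i$ only if $y>2v_i$, because $c^{(i)}\le F^*+1/\Lambda$. Let $i$ be the largest index in $[j,j_1]$ with $y>2v_i$, or let $i=j$ if there is none. Then $Q^*$ undergoes the level-$i$ screen unless it has already been resolved. So $p$ is bounded by \eqref{eq:tailj} at level $i$.

If $i=j$, then $yp\le v_j$ follows at once. Otherwise $t=y/v_i>2$, and
\[
yp\le v_0\cdot te^{-(t-1)}\cdot2^ie^{-i(t-1)}\le v_0 .
\]
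This proves \eqref{eq:best}.

\textbf{Summing the regret:} The quantity $R_T/(Th)$ is the time integral of the gap divided by $\bar\tau M$. Stages 1 and 2, the non-flat blocks, and the wasted queries together contribute $o(M)$ to this integral.

At a level $j<j_1$, every query made for a flat block has gap at most $F^*-c^{(j+1)}+2v_{j+1}+3/\Lambda$. This bound is determined before the level starts, and its mean is at most $6v_j+o(1)$ by \eqref{eq:best}. At level $j_1$, the gap is at most $v_{j_1}$. By \eqref{eq:time} and \eqref{eq:costj}, the expected contribution of the flat blocks is therefore at most
\[
(6+o(1))\,v_0\tau_0M\sum_{j\ge0}(j+1)2^{-j}=(24+o(1))\,v_0\tau_0M=(\theta+o(1))\,v_0\bar\tau M .
\]
The final phase contributes at most $(v_0+o(1))\bar\tau M$, again by \eqref{eq:best}. Using Lemma~\ref{lem:general} and $1+\theta\le e^\theta$, we conclude that
\[
\limsup_T\frac{R_T^*}{T\rho_T}\le\frac{(1+\theta)v_0\bar\tau^\theta}{\kappa_0}\le\Big(\frac{480\,eJ}\theta\Big)^\theta\le\Big(\frac{1305\,J}\theta\Big)^\theta .
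\]
This completes the proof. \qed

\subsection{High-Probability Regret Bounds}

For the exponential kernel on $[0,1]$, the same arguments are exact at every fixed confidence level $\delta\in(0,1)$. As $\epsilon\to0$, the least horizon at which $\PP[r^{(T)}>\epsilon]\le\delta$ can be guaranteed is
\[
(1+o(1))\,\frac{4B^2\sigma^2}{l\,\epsilon^4}\log\frac1\delta .
\]
For necessity, use Lemma~\ref{lem:lower} with any $I<\log\frac1\delta$. The height in \eqref{eq:hw} satisfies $h^4=4IB^2\sigma^2/(lT)$.

For sufficiency, use Lemma~\ref{lem:branch} with any $a>\frac12\log\frac1\delta$, and take any $\bar\tau>4a$. By \eqref{eq:branch} and \eqref{eq:final}, the regret exceeds $(1+O(1/\Lambda))h$ with probability at most $e^{-2a}+o(1)$, where now $h^4=2\bar\tau B^2\sigma^2/(lT)$.

\section{Conclusion}

For every Mat\'ern kernel, the minimax simple regret has a leading constant, given by the testing problem \eqref{eq:kappa}. We computed it for the one-dimensional exponential kernel. In general, we bounded it tightly enough to determine the sample complexity within a factor $O(d\log2d)$, and to find the high-dimensional limit for both notions of regret.

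The value of $C_{\nu,d}$ in the remaining cases is open. Our exact test needs the kernel $q$ solving \eqref{eq:qg} to be nonnegative, and we do not expect this for smoother kernels. It is also open whether the normalized cumulative regret converges in fixed dimension.

\appendix
\section{Proof of Lemma \ref{lem:key}}

We may assume that $\int u<\infty$. Recall that $g=e^{-|x|}$, so $\int g^p=2/p$ for $p>0$. We have $|\varphi(x)|\le H+|x|^{1/2}$ and $q*u\ge ce^{-2|x|}$ for some $c>0$. Hence \eqref{eq:u} shows that $(q*u)/u$ and $|\log u|$ are $O(1+|x|)$, and all integrals below converge. Put
\[
\psi=\varphi-g,\quad\eta=\psi(0)=H-1,\quad S=-\int\psi'g',\quad b=3\int\psi g^2,\quad\lambda=\frac32\int g^2u,
\]
and let $\Phi(t)=t-1-\log t$.

\textbf{Consequences of the energy bound:} Since $\int(g')^2=1$, expanding $\int(\varphi')^2\le1$ gives $\int(\psi')^2\le2S$. In particular, $S\ge0$. Integration by parts gives
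\[
\int\psi g=2\eta+S,\qquad b=3\eta+S-\int\psi'\,\big(\tfrac34g^2-g\big)'.
\]
As $\int\big((\frac34g^2-g)'\big)^2=\frac98-2+1=\frac18$, Cauchy--Schwarz yields
\begin{equation}
|b-3\eta-S|\le\tfrac12\sqrt S. \label{eq:b}
\end{equation}

\textbf{Reformulation:} Let $r=u/(\lambda g)$, so that $\int g^3r=\int g^3=\frac23$. Define
\[
\Ac=\int g\,\frac{q*u}u=\iint q(x-y)g(y)\frac{r(y)}{r(x)}\,dx\,dy,\qquad
\Dc(t)=\frac32-\Ac+t\int\Big(\frac{g^2}2-\frac g4\Big)r .
\]
Integrating \eqref{eq:u} against $g$ gives $\frac14\int u=\frac12+2\eta+S-\Dc(\lambda)$. The lemma is thus equivalent to
\begin{equation}
\Dc(\lambda)\le2\Phi(H)+S. \label{eq:goal}
\end{equation}

\textbf{Two bounds on $\Dc$:} We claim that
\begin{equation}
\Dc(0)\le0.06,\qquad\Dc(t)\le\tfrac16\Phi(t)\quad(t>0). \label{eq:D}
\end{equation}
For the first bound, symmetrization and the AM--GM inequality give $\Ac\ge\int\sqrt g\,(q*\sqrt g)$. Since $q*\sqrt g=\frac45(\sqrt g-\frac14g^2)$, this integral equals $1.44$.

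For the second bound, write $q(x-y)=\frac34g(x)^2g(y)^2+q_1(x,y)$, where $q_1\ge0$ by the triangle inequality. The first term contributes $\frac12\int g^2/r\ge\frac12\int g^2(1-\log r)$ to $\Ac$. By \eqref{eq:qg}, $q_1(x,y)g(y)$ is a probability density with $x$-marginal $g-g^2$ and $y$-marginal $\frac34(g-g^3)$. On this part we use $r(y)/r(x)\ge1+\log r(y)-\log r(x)$. With $W=\frac14g(1-g)^2$, the result is
\[
\Ac\ge\frac32-\int\big(W+\tfrac12g^3\big)\log r\ge\frac32-\int W\log r,
\]
where $\int g^3\log r\le0$ by Jensen's inequality. Now $\frac{g^2}2-\frac g4=\frac{g^3}4-W$ and $\int W=\frac16$. Hence
\[
\Dc(t)\le\frac t6+\int W(\log r-tr)\le\frac{t-1-\log t}6,
\]
which proves \eqref{eq:D}.

In both cases below, we use the fact that $\chi(x)=\Phi(1+x)/x^2=\int_0^1\frac{t\,dt}{1+tx}$ is decreasing on $(-1,\infty)$.

\textbf{The case $\lambda\le1$:} We first show that
\begin{equation}
\Dc(t)\le\tfrac4{37}(1-t)^2\qquad(0\le t\le1). \label{eq:quad}
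\end{equation}
Note that $\Phi(0.7)<0.0567$. For $t\ge0.7$, \eqref{eq:D} gives $\Dc(t)\le\frac16\chi(-0.3)(1-t)^2\le0.105(1-t)^2$, and $0.105<\frac4{37}$. For $t\le0.7$, we interpolate the affine function $\Dc$ between $\Dc(0)\le0.06$ and $\Dc(0.7)\le0.00945$. This gives
\[
\Dc(t)\le0.06-0.0722\,t=0.0722(1-t)-0.0122 .
\]
The right-hand side is at most $\frac4{37}(1-t)^2$, because $0.0722^2<0.00522<\frac{16}{37}\cdot0.0122$. So \eqref{eq:quad} holds.

Next, integrate \eqref{eq:u} against $g^2$. Symmetrization gives $\int g^2(q*u)/u\ge\int g\,(q*g)=\frac23$, and hence $\lambda\ge1+b$. Write $\eta_-=\max\{-\eta,0\}$. By \eqref{eq:b} and Cauchy--Schwarz,
\[
(1-\lambda)^2\le\big(3\eta_-+\tfrac12\sqrt S\big)^2\le\tfrac{37}4(\eta_-^2+S).
\]
Since $\eta_-^2\le2\Phi(H)$, \eqref{eq:goal} follows from \eqref{eq:quad}.

\textbf{The case $\lambda>1$:} We work in $L^2(g\,dx)$, and write $\perp$ for the component orthogonal to $g$. Integrating \eqref{eq:u} against $gu$ and using \eqref{eq:qg} gives $\|u\|^2=2\langle\psi,u\rangle+\langle g,u\rangle$. We have $u=\lambda g+u_\perp$, $\psi=\frac b2g+\psi_\perp$, and $\|g\|^2=\frac23$. Therefore
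\[
\tfrac23\lambda(\lambda-1-b)=2\langle\psi_\perp,u_\perp\rangle-\|u_\perp\|^2\le\|\psi_\perp\|^2 .
\]
The constant function satisfies $\|1_\perp\|^2=\frac12$. Cauchy--Schwarz on each half-line, with $\int_0^\infty xe^{-x}dx=1$, gives $\|\psi-\eta\|^2\le\int(\psi')^2\le2S$. It follows that
\[
\tfrac32\|\psi_\perp\|^2\le\tfrac34\big(|\eta|+2\sqrt S\big)^2\le\eta^2+12S .
\]
Put $z=\lambda-1>0$. Combining the last two displays with \eqref{eq:b}, and multiplying by $z$, we obtain
\[
z^2\le3\eta z+\tfrac12z\sqrt S+zS+\eta^2+\frac{12z}{1+z}\,S .
\]
We now use three elementary inequalities:
\[
3\eta z\le5\eta^2+\tfrac9{20}z^2,\qquad \tfrac12z\sqrt S\le\tfrac54S+\tfrac1{20}z^2,\qquad \frac{12z}{1+z}\le\tfrac{19}4+2z .
\]
The last one holds because $2z^2-\frac{21}4z+\frac{19}4$ has no real root. Substituting them gives
\begin{equation}
z^2\le12\eta^2+6(2+z)S. \label{eq:z}
\end{equation}

If $\eta>z$, then $\Phi(\lambda)\le\Phi(H)$. If $\eta\le z$, then $\chi(z)\le\chi(\eta)$. Also $\chi(z)\le\frac1{2+z}$, because $\log(1+z)\ge\frac{2z}{2+z}$. Multiplying \eqref{eq:z} by $\chi(z)$ then gives $\Phi(\lambda)\le12\Phi(H)+6S$. In either case, \eqref{eq:goal} follows from \eqref{eq:D}. \qed

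\end{document}
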